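# Which Singular Minimizer Does the KL Divergence Gradient Flow Select?

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit KL proximal descent (IKLPD) algorithm of Yao, Huang and Yang minimizes a convex functional of a probability measure. Entropic methods of this kind usually converge to the minimizer closest to the initialization in Kullback–Leibler divergence, whatever the step sizes. For the non-parametric maximum likelihood estimator (NPMLE) this rule is void, because all minimizers are singular. We study the limit for smooth, locally strongly convex functions of finitely many subanalytic features. Without assuming uniqueness or nondegeneracy, we prove that the KL gradient flow converges to a single minimizer, as does IKLPD with bounded or geometrically growing steps. For nondegenerate problems, the limit maximizes first a mean dimension and then a Hessian-weighted entropy. In general it depends on the step sizes, through one explicit scalar. For a Gaussian NPMLE with twelve observations, constant and geometric steps select different estimators, and alternating between them destroys convergence.

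## 1 Introduction

Mixture estimation and the training of wide neural networks both lead to minimizing a convex functional $\mathcal F$ over the space $\mathscr P(\Theta)$ of probability measures on a set $\Theta\subset\mathbb R^d$. Yao, Huang and Yang [24] discretize the KL (Fisher–Rao) gradient flow of $\mathcal F$ by the IKLPD scheme
$$
\rho_k=\operatorname*{argmin}_{\rho\in\mathscr P(\Theta)}\ \mathcal F(\rho)+\frac1{\tau_k}\mathrm{KL}(\rho\,\|\,\rho_{k-1}),\qquad k\ge1. \tag{1}
$$
They show that the objective values converge even when the minimizers are singular with respect to $\rho_0$. We ask about the measures themselves. *If there are many minimizers and all are singular, do the iterates converge, and to which one?*

The usual argument shows that $\mathrm{KL}(\rho^*\|\rho_k)$ decreases for each minimizer $\rho^*$. Here these divergences are all infinite. Two examples motivate the question.

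**Example 1 (Non-parametric maximum likelihood estimation):** The NPMLE minimizes
$$
\mathcal L_n(\rho)=-\frac1n\sum_{i=1}^n\log\int p(X_i\,|\,\theta)\,d\rho(\theta).
$$
For the Gaussian location model, every solution lives on the zero set of a nonzero analytic function and is therefore singular. The solution is unique for almost every dataset [22]. However, Soloff, Guntuboyina and Sen [20] found three points in the plane that have a segment of solutions, and these solutions give different empirical Bayes estimates.

**Example 2 (Two-layer networks):** Let $\theta=(a,w)$ range over a centered box, and let
$$
\mathcal F(\rho)=\sum_{i=1}^n\Big(y_i-\int a\tanh\langle w,x_i\rangle\,d\rho\Big)^2 .
$$
The minimizer is never unique, because $\theta$ and $-\theta$ describe the same neuron. Unless the first variation at the optimum is constant, all minimizers are singular.

**Our contributions.** Write $T_k=\tau_1+\dots+\tau_k$ and suppose $T_k\to\infty$. Our results cover a class of functionals containing both examples.

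First, if $T_{k-1}/T_k\to r$, then IKLPD converges weakly to a minimizer $\rho^{[c]}$ that depends on the step sizes only through
$$
c=1+\sqrt r .
$$
The iterates in fact approach, in KL divergence, the solutions of a static variational problem in which the curvature of $\mathcal F$ is multiplied by $c$. The gradient flow and its explicit discretization correspond to $c=2$, whereas entropic regularization corresponds to $c=1$ (Theorems 1 and 2).

Second, we identify the limit for nondegenerate problems, and show that it is then the same for all step sizes (Theorem 3).

Third, we show that the dependence on $c$ is real. It appears in a polynomial least squares problem on an interval (Theorem 4) and in the Gaussian NPMLE (Theorem 6). In both cases there are nondecreasing step sizes for which IKLPD does not converge.

**More related works.** In finite dimensions, convergence of the entropic proximal method is classical [4]; see [5] for a recent general theory. The KL projection rule for entropic iterations is also well known [3, 13], and [17] relates the limits of proximal methods, flows and central paths. The nonconvergent mirror descent of [2] uses a specially constructed kernel, whereas ours is the entropy.

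On spaces of measures, [6, 24] bound the objective values. For Wasserstein–Fisher–Rao descent, [23] shows that a limit, if it exists, is an NPMLE. The closest result we know is by Gupta and Mukherjee [14, Corollary 2.4]. They prove that every limit point of the Fisher–Rao flow is an NPMLE, so that the flow converges when the NPMLE is unique. We remove the uniqueness hypothesis.

For linear $\mathcal F$ the iterates are Gibbs measures, and the counterpart of Theorem 3 is due to Hwang [16]. Selection by entropic regularization has also been studied in optimal transport [9]. Zero-temperature limits can fail to exist for oscillating potentials [15, 21], which is why we impose a tameness condition. The idea of proving convergence of a central path by o-minimality appears in [12], and [19] applies subanalytic integration to the convergence of an algorithm.

## 2 KL Divergence Gradient Flow and Its Comparison Path

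Let $\Theta\subset\mathbb R^d$ be closed. We write $\rho(f)=\int f\,d\rho$ and use $\Rightarrow$ for weak convergence. The KL gradient flow is
$$
\partial_t\log\rho_t=-\frac{\delta\mathcal F}{\delta\rho}(\rho_t)+\int\frac{\delta\mathcal F}{\delta\rho}(\rho_t)\,d\rho_t . \tag{2}
$$

**Assumption 1 (Finitely many features).** $\mathcal F(\rho)=G(\rho(\phi))$, where $\phi:\Theta\to\mathbb R^n$ is bounded and continuous. The function $G$ is $C^3$ with positive definite Hessian on an open convex set $U\supset\phi(\Theta)$, and tends to $+\infty$ at each point of $\partial U$. The minimum $\mathcal F^*$ of $\mathcal F$ is attained.

By strict convexity, all minimizers share one fitted vector $u^*=\rho^*(\phi)$. Define
$$
V=\langle\nabla G(u^*),\phi-u^*\rangle,\qquad \psi=\nabla^2G(u^*)^{1/2}(\phi-u^*).
$$
First-order optimality gives $V\ge0$. The set of minimizers is $S=\{\rho:\rho(\psi)=0\}$, and each of them is supported on $M=\{V=0\}$.

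In this paper "subanalytic" means globally subanalytic. On a closed ball or box, this class contains all functions that are analytic in a neighborhood, as well as piecewise polynomials such as ReLU features.

**Assumption 2 (Tameness).** There is a compact subanalytic set $K\subset\Theta$, equal to the closure of its interior, such that $\phi|_K$ is subanalytic, $\rho_0|_K$ has a continuous positive density, and $\inf_{\Theta\setminus K}V>0$. The last condition is void if $K=\Theta$.

For the Gaussian NPMLE, $V\to1$ at infinity, so $K$ can be a large ball. In Example 2, take $K=\Theta$.

For $c\in[1,2]$ and $T>0$, define the *comparison path*
$$
\pi_T^c=\operatorname*{argmin}_{\rho\in\mathscr P(\Theta)}\ \rho(V)+\frac c2|\rho(\psi)|^2+\frac1T\mathrm{KL}(\rho\,\|\,\rho_0). \tag{3}
$$
When $c=1$, the first two terms form the second-order expansion of $\mathcal F-\mathcal F^*$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For each $c\in[1,2]$, as $T\to\infty$, the measure $\pi^c_T$ converges weakly to a minimizer $\rho^{[c]}$, and $\sqrt T\,\pi_T^c(\psi)$ converges in $\mathbb R^n$. The minimizer of $\mathcal F+T^{-1}\mathrm{KL}(\cdot\|\rho_0)$ converges weakly to $\rho^{[1]}$.*

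## 3 Theoretical Results

Assumptions 1 and 2 are in force throughout this section. The step sizes are positive, with $T_k\to\infty$. All proofs are in Appendix C.

### 3.1 Convergence of the Iterates

**Theorem 2.**

1. *If $T_{k-1}/T_k\to r\in[0,1]$ and $c=1+\sqrt r$, then IKLPD satisfies*
$$
\mathrm{KL}(\pi^c_{T_k}\,\|\,\rho_k)\to0\qquad\text{and}\qquad\rho_k\Rightarrow\rho^{[c]}. \tag{4}
$$
2. *If $\sqrt T\,\pi^c_T(\psi)\to0$ for some $c\in[1,2]$, then (4) holds with this $c$ for all step sizes.*
3. *The flow (2) satisfies $\mathrm{KL}(\pi_t^2\|\rho_t)\to0$ and $\rho_t\Rightarrow\rho^{[2]}$.*
4. *For every sufficiently small constant step $\tau$, the explicit scheme $\rho_k\propto\rho_{k-1}\exp\big(-\tau\frac{\delta\mathcal F}{\delta\rho}(\rho_{k-1})\big)$ satisfies (4) with $c=2$.*

**Remark 1.** Bounded steps give $c=2$. Geometric steps $\tau_k=\tau\beta^k$ with $\beta>1$, as used in the NPMLE experiments of [24], give $c=1+\beta^{-1/2}$. In either case, IKLPD with a Gaussian initialization converges for the Gaussian NPMLE, for every dataset in every dimension.

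**Remark 2.** The intuition for the factor 2 is that regularization multiplies the current residual $\rho_t(\psi)$ by $t$, while the flow integrates the past residuals. The residuals that affect the limit have order $t^{-1/2}$, and $\int_0^ts^{-1/2}ds=2t\cdot t^{-1/2}$.

### 3.2 Identification of the Limit

**Assumption 3 (Nondegeneracy).** The set $M$ lies in the interior of $K$. It is a finite disjoint union of compact connected smooth manifolds $M_j$ without boundary, of dimensions $d_j\ge0$. The map $\phi$ is $C^2$ near $M$, and the restriction $\nabla_\perp^2V$ of the Hessian to each normal space is positive definite.

Let $S_{\max}$ consist of the minimizers with the largest mean dimension $\sum_jd_j\,\rho(M_j)$. Define the finite measure
$$
\nu(d\theta)=\sum_j\frac{(2\pi)^{(d-d_j)/2}\,\rho_0(\theta)}{\sqrt{\det\nabla^2_\perp V(\theta)}}\,\mathrm{vol}_{M_j}(d\theta),
$$
where a point has volume one. For a finite measure $\nu$, we still write $\mathrm{KL}(\rho\|\nu)=\int\log(d\rho/d\nu)\,d\rho$.

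**Theorem 3.** *Suppose Assumption 3 holds and $\mathrm{KL}(\cdot\|\nu)$ is finite somewhere on $S_{\max}$, which is automatic if $M$ is finite. Then, for all $c\in[1,2]$,*
$$
\rho^{[c]}=\rho^\dagger:=\operatorname*{argmin}_{\rho\in S_{\max}}\mathrm{KL}(\rho\,\|\,\nu),
$$
*and IKLPD converges weakly to $\rho^\dagger$ for all step sizes.*

**Remark 3.** The algorithm first prefers components of high dimension, and then flat minima of $V$. The constraint $\rho(\psi)=0$ may force the limit to charge components of several dimensions, which cannot happen in the linear case [16].

### 3.3 Dependence on the Step Sizes

Without nondegeneracy, no rule based only on $\mathcal F$ and $\rho_0$ can describe the limit.

**Theorem 4.** *Let $\rho_0$ be uniform on $\Theta=[0,1]$, and let*
$$
\mathcal F(\rho)=\frac12\Big(1+\int\theta^2(1-\theta)^3d\rho\Big)^2+\frac12\Big(\int\theta^2(1-\theta)\,d\rho\Big)^2 .
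$$
*Then $\rho^{[c]}=(1-w)\delta_0+w\delta_1$, where $w$ is the unique root in $(0,1)$ of*
$$
4(1-w)^2=\pi c\,w^3 .
$$
*For every $\beta>1$ there are step sizes with $\tau_{k+1}/\tau_k\in\{1,\beta\}$ for which IKLPD has no weak limit.*

**Remark 4.** Entropic regularization selects $w\approx0.594$, doubling steps select $w\approx0.540$, and the flow selects $w\approx0.524$.

## 4 Gaussian Location Mixtures

Let $p(\cdot\,|\,\theta)=\mathcal N(\theta,I_d)$. Let $Y_1,Y_2,Y_3\in\mathbb R^2$ be the vertices of a centered equilateral triangle with $|Y_i|^2=\frac83\log2$. Put $x_0=0$ and $x_j=Y_j/2$. Up to scaling, this is the dataset of [20, Lemma 2]. Its NPMLEs are
$$
\alpha\,\delta_{x_0}+\frac{1-\alpha}3\big(\delta_{x_1}+\delta_{x_2}+\delta_{x_3}\big),\qquad0\le\alpha\le1. \tag{5}
$$
In this section, $\rho_0$ is any initialization with a continuous positive density on the closed unit ball.

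**Corollary 5.** *For the data $Y_1,Y_2,Y_3$ and any step sizes with $T_k\to\infty$, IKLPD converges to the measure (5) determined by*
$$
\frac{3\alpha}{1-\alpha}=\frac{\rho_0(x_0)}{\big(\rho_0(x_1)\rho_0(x_2)\rho_0(x_3)\big)^{1/3}}\sqrt{\frac{3-2\log2}{3-4\log2}} .
$$

A flat initialization gives $\alpha\approx0.470$. By contrast, on any uniformly weighted finite grid containing the four atoms, the KL projection rule gives $\alpha=1/4$.

Adding one coordinate makes the step sizes matter. Consider the twelve observations $(Y_i,z)\in\mathbb R^3$, where $z$ runs through the list
$$
(0,0,\sqrt2,-\sqrt2)\ \text{ for }i=1,\qquad(1,1,-1,-1)\ \text{ for }i=2,3. \tag{6}
$$

**Theorem 6.** *For the data (6), the map $c\mapsto\rho^{[c]}$ is finite-to-one on $[1,2]$. Consequently, the following hold for all but finitely many $\beta>1$.*

1. *Constant steps and the steps $\tau_k=\tau\beta^k$ lead to different NPMLEs.*
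2. *For some step sizes with $\tau_{k+1}/\tau_k\in\{1,\beta\}$, IKLPD has no weak limit.*

## References

[1] E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

[2] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195, 2022.

[3] C. Byrne. Iterative image reconstruction algorithms based on cross-entropy minimization. *IEEE Trans. Image Process.* 2, 1993.

[4] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3, 1993.

[5] H. Chen, J. Fan and A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536.

[6] L. Chizat. Convergence rates of gradient methods for convex optimization in the space of measures. arXiv:2105.08368.

[7] R. Cluckers and D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* 156, 2011.

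[8] G. Comte, J.-M. Lion and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44, 2000.

[9] S. Di Marino and J. Louet. The entropic regularization of the Monge problem on the real line. *SIAM J. Math. Anal.* 50, 2018.

[10] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

[11] L. van den Dries and P. Speissegger. O-minimal preparation theorems. *Quad. Mat.* 11, 2002.

[12] L. M. Graña Drummond and Y. Peterzil. The central path in smooth convex semidefinite programs. *Optimization* 51, 2002.

[13] S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

[14] P. Gupta and S. Mukherjee. Certified algorithms for Gaussian location mixture NPMLEs via discretized gradient flows. arXiv:2611.19882.

[15] M. Gwozdz. Entropic optimal transport need not select a zero-temperature limit. arXiv:2607.16881.

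[16] C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. *Ann. Probab.* 8, 1980.

[17] A. Iusem, B. Svaiter and J. da Cruz Neto. Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds. *SIAM J. Control Optim.* 37, 1999.

[18] J.-M. Lion and J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* 47, 1997.

[19] L. Portales, E. Cazelles and E. Pauwels. On the sequential convergence of Lloyd's algorithms. arXiv:2405.20744.

[20] J. Soloff, A. Guntuboyina and B. Sen. Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. arXiv:2109.03466.

[21] A. van Enter and W. Ruszel. Chaotic temperature dependence at zero temperature. *J. Stat. Phys.* 127, 2007.

[22] H. Wang. Almost-sure uniqueness of the Gaussian location NPMLE. arXiv:2609.23903.

[23] Y. Yan, K. Wang and P. Rigollet. Learning Gaussian mixtures using the Wasserstein–Fisher–Rao gradient flow. *Ann. Statist.* 52, 2024.

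[24] R. Yao, L. Huang and Y. Yang. Minimizing convex functionals over space of probability measures via KL divergence gradient flow. arXiv:2311.00894.

---

# Supplementary Materials: Appendix

Appendix A collects the tools, Appendix B discusses the scope of the results, and Appendix C contains the proofs. The constant $C$ may change from line to line.

## A Background and Facts

### A.1 Tame geometry

"Definable" refers to the o-minimal structure $\mathbb R_{\rm an,exp}$, which contains the subanalytic sets and the exponential function. We use four published results.

* **(T1) O-minimality [10].** A definable function of one variable is eventually $C^1$ and monotone. Definable families of nonempty sets admit definable selections. The fibers of a definable subset of $\mathbb R^m\times\mathbb R$ have a uniformly bounded number of components, so their length is definable where finite. If $f$ is definable, each $f(a,\cdot)$ is $C^2$ off a finite set.
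* **(T2) Łojasiewicz inequality [1].** If $f,g$ are continuous subanalytic functions on a compact set and $\{g=0\}\subset\{f=0\}$, then $|f|\le C|g|^\kappa$ for some $\kappa>0$.
* **(T3) Preparation [18, 11].** If $f$ is subanalytic on $\mathbb R^m\times\mathbb R$, the domain has a finite subanalytic cover on each piece of which $f(a,y)=A(a)|y-\zeta(a)|^pu(a,y)$. Here $p\in\mathbb Q$, $y\ne\zeta(a)$ and $\frac12\le u\le2$.
* **(T4) Integration [8; 7, Theorem 1.3].** If $f(a,\theta)$ is subanalytic and integrable in $\theta$ for all $a$, then $\int f(a,\theta)\,d\theta$ is *constructible*. That is, it is a polynomial in subanalytic functions and logarithms of positive subanalytic functions.

The integrands we need are not subanalytic in their parameters, so (T4) does not apply directly. The following consequence, proved in Appendix C.6, suffices.

**Lemma A1.** *Let $K$ be compact and subanalytic with positive volume. Let $\chi:K\to\mathbb R^m$ be continuous and subanalytic, and let $q:K\to(0,\infty)$ be continuous. Then $a\mapsto\log\int_Ke^{\langle a,\chi\rangle}q\,d\theta$ is a uniform limit on $\mathbb R^m$ of definable functions.*

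### A.2 Exponential family representation

By the definitions of $V$ and $\psi$,
$$
\mathcal F(\rho)-\mathcal F^*=\rho(V)+R(\rho(\psi)),
$$
where $R$ is convex and $C^3$, with $R(0)=0$, $\nabla R(0)=0$ and $\nabla^2R(0)=I$. The set
$$
\mathcal C=\{u\in U:|u|\le\|\phi\|_\infty,\ G(u)\le\mathcal F(\rho_0)\}
$$
is compact and convex, and $G$ is strongly convex on it. Hence, if $\mathcal F(\rho)\le\mathcal F(\rho_0)$ and $v=\rho(\psi)$, then
$$
|\nabla R(v)-v|\le C|v|^2\le C(\mathcal F(\rho)-\mathcal F^*). \tag{A.1}
$$
The first variation at $\rho$ is $g_v=V+\langle\nabla R(v),\psi\rangle$. Convexity of $R$ gives $\rho(g_v)\ge0$. Set
$$
\Lambda(T,b)=\log\int e^{-TV+\langle b,\psi\rangle}d\rho_0,\qquad \mu_{T,b}=e^{-TV+\langle b,\psi\rangle-\Lambda(T,b)}\rho_0 .
$$

Problem (1) has a unique solution, since $\mathcal F$ is convex, weakly continuous and bounded below, and KL is strictly convex with compact sublevel sets. The solution also minimizes the objective with $\mathcal F$ linearized at $\rho_k$. Thus $\rho_k\propto\rho_{k-1}e^{-\tau_kg_{v_k}}$ with $v_k=\rho_k(\psi)$, that is,
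$$
\rho_k=\mu_{T_k,b_k},\qquad b_k=b_{k-1}-\tau_k\nabla R(v_k),\qquad b_0=0. \tag{A.2}
$$
Likewise, the flow is $\rho_t=\mu_{t,b(t)}$ with $\dot b=-\nabla R(\rho_t(\psi))$. It exists for all time, because $\mathcal F$ decreases along it and so $\dot b$ is bounded. For the NPMLE, this representation appears in [14].

Next we construct approximate minimizers. By Carathéodory's theorem, some minimizer has finitely many atoms, all in $K$. By (T2), $\phi$ is Hölder continuous on $K$. At an atom $\theta$, the function
$$
s\mapsto\max_{|\theta'-\theta|\le s}\operatorname{dist}(\theta',\mathbb R^d\setminus K)
$$
is continuous, subanalytic, and positive for $s>0$. So (T2) gives $\rho_0(K\cap B(\theta,s))\ge s^C$ for small $s$. Replace each atom by $\rho_0$ conditioned on $K\cap B(\theta,T^{-p})$, with $p$ large. The resulting measure $\sigma_T$ satisfies
$$
\sigma_T(V)+|\sigma_T(\psi)|=O(1/T),\qquad \mathrm{KL}(\sigma_T\|\rho_0)=O(\log T). \tag{A.3}
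$$

If $\rho'\propto\rho e^{-\tau g}$ with $g$ bounded, the three-point identity reads
$$
\mathrm{KL}(\sigma\|\rho)-\mathrm{KL}(\sigma\|\rho')=\mathrm{KL}(\rho'\|\rho)+\tau\big(\rho'(g)-\sigma(g)\big). \tag{A.4}
$$
For the $l$-th IKLPD step, convexity bounds the right side below by $\tau_l(\mathcal F(\rho_l)-\mathcal F(\sigma))$, as in [4, 24]. Summing with $\sigma=\sigma_{T_k}$ and using (A.1), we obtain, uniformly over the step sizes,
$$
\sum_{l\le k}\tau_l|\nabla R(v_l)-v_l|\le C\sum_{l\le k}\tau_l(\mathcal F(\rho_l)-\mathcal F^*)=O(\log T_k). \tag{A.5}
$$

### A.3 Duality

Fix $c\in[1,2]$ and drop it from the notation. Let
$$
Q_T(\rho)=T\rho(V)+\frac{cT}2|\rho(\psi)|^2+\mathrm{KL}(\rho\|\rho_0),\qquad \Phi_T(b)=\Lambda(T,b)+\frac{|b|^2}{2cT}.
$$
Direct calculation gives
$$
Q_T(\rho)+\Phi_T(b)=\mathrm{KL}(\rho\|\mu_{T,b})+\frac{|b+cT\rho(\psi)|^2}{2cT}.
$$
The minimizer $b_T^*$ of the strongly convex function $\Phi_T$ satisfies $b_T^*=-cT\mu_{T,b_T^*}(\psi)$. Therefore $\pi_T=\mu_{T,b_T^*}$, and $P(T):=\min Q_T=-\min\Phi_T$. Taking $\rho=\pi_T$ in the identity gives
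$$
\Phi_T(b)+P(T)=\mathrm{KL}(\pi_T\|\mu_{T,b})+\frac{|b-b_T^*|^2}{2cT}. \tag{A.6}
$$
Taking $b=b_T^*$ gives $\mathrm{KL}(\rho\|\pi_T)\le Q_T(\rho)+\min\Phi_T$. Hence, for all $\rho$ and $b$,
$$
\mathrm{KL}(\rho\|\pi_T)\le\mathrm{KL}(\rho\|\mu_{T,b})+\frac{|b+cT\rho(\psi)|^2}{2cT}. \tag{A.7}
$$

## B Concluding Discussion

When all minimizers are singular, the step-size schedule becomes part of the definition of the computed estimator. Our results concern exact iterates and finitely many features. They do not cover the normalizing flow or stochastic implementations of [24], and they give no rate for $\rho_k\Rightarrow\rho^{[c]}$. For general degenerate problems, we characterize the limit through (3) rather than by a closed formula. The Gaussian datasets of Section 4 are necessarily exceptional, by [22].

## C Proofs of Theoretical Results

### C.1 Proof of Theorem 1

By (A.3), $0\le P(T)=O(\log T)$. Hence
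$$
\pi_T(V)+|\pi_T(\psi)|^2=O\Big(\frac{\log T}T\Big),\qquad|b_T^*|=O(\sqrt{T\log T}). \tag{C.1}
$$

**Step 1: definable approximation.** For continuous $f:\Theta\to[1,2]$, put
$$
\Lambda^f(T,b)=\log\int fe^{-TV+\langle b,\psi\rangle}d\rho_0 .
$$
Choose $\iota>0$ with $V\ge\iota$ off $K$. If $|b|\le T^{3/4}$, the integral over $\Theta\setminus K$ is at most $2e^{-\iota T+CT^{3/4}}$. The integral over $K$ is at least $\rho_0(K\cap\{V<\iota/2\})\,e^{-\iota T/2-CT^{3/4}}$. The first is therefore negligible relative to the second, uniformly in $b$.

Apply Lemma A1 with $\chi=(-V,\psi)$. For each $\varepsilon>0$, it shows that $\Lambda^f$ is within $\varepsilon$ of a definable function on a set $\{T\ge T_\varepsilon,\ |b|\le T^{3/4}\}$.

By (C.1), this set contains $(T,b_T^*)$ for large $T$. Take $f=1$ and minimize over $b$. It follows that $P$ is eventually within $\varepsilon$ of a definable function. Definable selection, applied with tolerance $\varepsilon/3$, also gives a definable curve $\tilde b_T$ with $\Phi_T(\tilde b_T)\le\min\Phi_T+\varepsilon$ for large $T$. Write
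$$
\omega_T=b_T^*/\sqrt T,\qquad\tilde\omega_T=\tilde b_T/\sqrt T,\qquad\tilde\pi_T=\mu_{T,\tilde b_T}.
$$
Since $c\le2$, (A.6) yields
$$
\mathrm{KL}(\pi_T\|\tilde\pi_T)\le\varepsilon,\qquad|\omega_T-\tilde\omega_T|\le2\sqrt\varepsilon . \tag{C.2}
$$

**Step 2: increments of $P$.** The function $P(T)-P(T/2)$ is eventually within a constant of a definable function. By (T1), it is either eventually bounded above or tends to $+\infty$. The second alternative contradicts $P(2^j)=O(j)$. So $P(T)-P(T/2)\le C_0$ for large $T$.

As a minimum of nondecreasing affine functions of $T$, the function $P$ is concave and nondecreasing. Thus, for large $T$,
$$
0\le P(T)-P(T')\le2C_0\eta\qquad\text{if }(1-\eta)T\le T'\le T,\quad 0<\eta\le\tfrac12. \tag{C.3}
$$
Moreover,
$$
P(T/2)\le Q_{T/2}(\pi_T)\le P(T)-\tfrac{cT}4|\pi_T(\psi)|^2 .
$$
Hence $\omega_T=-c\sqrt T\,\pi_T(\psi)$ is bounded as $T\to\infty$.

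**Step 3: convergence.** The curve $\tilde\omega_T$ is bounded and definable. It is therefore eventually $C^1$ with finite total variation, and it converges. Since $\varepsilon$ is arbitrary, (C.2) shows that $\omega_T$ converges to some $\omega_\infty$.

Similarly, $\log\tilde\pi_T(f)=\Lambda^f(T,\tilde b_T)-\Lambda(T,\tilde b_T)$ is bounded and can be approximated near infinity, to any accuracy, by definable functions. Hence it converges. By (C.2) and Pinsker's inequality, $\pi_T(f)$ converges too. By (C.1), $\pi_T(K)\to1$ and $\pi_T(\psi)\to0$. So $\pi_T$ has a weak limit, which lies in $S$.

Finally, the regularized minimizer $\bar\pi_T$ is one IKLPD step of size $T$. By (A.2) and (A.5), it equals $\mu_{T,b}$ with $|b+T\bar\pi_T(\psi)|=O(\log T)$. Then (A.7) with $c=1$ gives $\mathrm{KL}(\bar\pi_T\|\pi_T^1)\to0$. ∎

### C.2 Proof of Theorem 2

We treat parts 1 and 2 together. Put
$$
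c_k=1+\sqrt{T_{k-1}/T_k},\qquad D_k=\mathrm{KL}(\pi_{T_k}\|\rho_k),\qquad v_k^*=\pi_{T_k}(\psi).
$$
Under either hypothesis,
$$
(c_k/c-1)\,\omega_{T_k}\to0. \tag{C.4}
$$

**Step 1: the comparison path almost solves the recursion.** Fix $\varepsilon>0$, take the curve in (C.2), and set $z_k=b_k-\tilde b_{T_k}$ for $k\ge k_0$, with $k_0$ large. We have
$$
\tau_k=c_k\sqrt{T_k}\big(\sqrt{T_k}-\sqrt{T_{k-1}}\big),\qquad v_k^*=-\frac{\omega_{T_k}}{c\sqrt{T_k}} .
$$
Therefore (A.2) becomes
$$
z_k-z_{k-1}=-\tau_k(v_k-v_k^*)+e_k, \tag{C.5}
$$
where
$$
e_k=\tau_k\big(v_k-\nabla R(v_k)\big)+\big(\sqrt{T_k}-\sqrt{T_{k-1}}\big)\Big(\frac{c_k}c\omega_{T_k}-\tilde\omega_{T_k}\Big)-\sqrt{T_{k-1}}\big(\tilde\omega_{T_k}-\tilde\omega_{T_{k-1}}\big).
$$
Sum the norms of these three terms up to time $k$. The first sum is $O(\log T_k)$ by (A.5). The second is at most $(2\sqrt\varepsilon+o(1))\sqrt{T_k}$ by (C.2) and (C.4). The third is $o(\sqrt{T_k})$ by Kronecker's lemma, because $\tilde\omega$ has finite variation. Thus
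$$
E_k:=|z_{k_0}|+\sum_{k_0<l\le k}|e_l|\le(2\sqrt\varepsilon+o(1))\sqrt{T_k}.
$$

**Step 2: convergence on average.** The function $\log(\rho_k/\tilde\pi_{T_k})$ equals $\langle z_k,\psi\rangle$ plus a constant. Hence
$$
\langle z_k,v_k-v_k^*\rangle=\mathrm{KL}(\rho_k\|\tilde\pi_{T_k})+D_k-\mathrm{KL}(\pi_{T_k}\|\tilde\pi_{T_k})\ge D_k-\varepsilon .
$$
Taking the inner product of (C.5) with $z_k$ gives
$$
\tfrac12|z_k|^2-\tfrac12|z_{k-1}|^2+\tau_kD_k\le\varepsilon\tau_k+|z_k||e_k|.
$$
Let $Z_k=\max_{k_0\le l\le k}|z_l|$. Summation shows that, for $k_0\le j\le k$,
$$
\tfrac12|z_j|^2+\sum_{k_0<l\le j}\tau_lD_l\le\varepsilon T_k+Z_kE_k .
$$
It follows that $Z_k\le2E_k+\sqrt{2\varepsilon T_k}\le6\sqrt{\varepsilon T_k}$ for large $k$, and then that $\sum_{l\le k}\tau_lD_l\le(13\varepsilon+o(1))T_k$. Since $\varepsilon$ is arbitrary,
$$
\frac{b_k}{\sqrt{T_k}}\to\omega_\infty,\qquad\frac1{T_k}\sum_{l\le k}\tau_lD_l\to0. \tag{C.6}
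$$

**Step 3: removing the average.** Put $\Lambda_k=\Lambda(T_k,b_k)$. By (A.6) and (C.6),
$$
D_k=\Lambda_k+P(T_k)+\frac{|\omega_\infty|^2}{2c}+o(1).
$$
Joint convexity of $\Lambda$ and (A.2) give
$$
\Lambda_k-\Lambda_{k-1}\le-\tau_k\,\rho_k(g_{v_k})\le0 .
$$
Fix $\eta\in(0,\frac12)$. The indices $l\le k$ with $T_l>(1-\eta)T_k$ have total step size at least $\eta T_k$. By (C.6), we can choose such an index $l=l(k)$ so that $D_{l(k)}\to0$. Using (C.3),
$$
D_k\le D_l+P(T_k)-P(T_l)+o(1)\le2C_0\eta+o(1).
$$
Hence $D_k\to0$. Pinsker's inequality and Theorem 1 now give (4).

**The flow.** Take $c=2$. Convexity gives $\frac d{dt}\mathrm{KL}(\sigma\|\rho_t)\le\mathcal F(\sigma)-\mathcal F(\rho_t)$, so (A.5) holds in integral form. For $z(t)=b(t)-\tilde b_t$, equation (C.5) becomes
$$
\dot z=-(v_t-v_t^*)+\big(v_t-\nabla R(v_t)\big)+\frac{\omega_t-\tilde\omega_t}{2\sqrt t}-\sqrt t\,\frac{d\tilde\omega_t}{dt}.
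$$
Also $\frac d{dt}\Lambda(t,b(t))=-\rho_t(g_{v_t})\le0$. Steps 1–3 therefore apply with integrals in place of sums.

**The explicit scheme.** Now $b_k=b_{k-1}-\tau\nabla R(v_{k-1})$. Suppose inductively that $\rho_{k-1}(\phi)\in\mathcal C$. The next fitted vector is within $O(\tau)$ of this one. For small $\tau$, Taylor's formula and Pinsker's inequality thus give a constant $L$, independent of $k$ and $\tau$, such that
$$
\mathcal F(\rho_k)\le\mathcal F(\rho_{k-1})+(\rho_k-\rho_{k-1})(g_{v_{k-1}})+L\,\mathrm{KL}(\rho_k\|\rho_{k-1}).
$$
If $\tau L\le\frac12$, convexity and (A.4) imply
$$
\tau(\mathcal F(\rho_k)-\mathcal F(\sigma))+\tfrac12\mathrm{KL}(\rho_k\|\rho_{k-1})\le\mathrm{KL}(\sigma\|\rho_{k-1})-\mathrm{KL}(\sigma\|\rho_k).
$$
Taking $\sigma=\rho_{k-1}$ closes the induction. It also shows that
$$
J_k=\mathrm{KL}(\rho_k\|\rho_{k-1})+\mathrm{KL}(\rho_{k-1}\|\rho_k)
$$
is summable. Summing with $\sigma=\sigma_{T_k}$ gives (A.5).

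The error $e_k$ gains the term $\tau(\nabla R(v_k)-\nabla R(v_{k-1}))=O(\sqrt{J_k})$, and $\sum_{l\le k}\sqrt{J_l}=o(\sqrt k)$. So Steps 1 and 2 are unchanged. Finally,
$$
\Lambda_k-\Lambda_{k-1}=\mathrm{KL}(\rho_{k-1}\|\rho_k)-\tau\rho_{k-1}(g_{v_{k-1}})\le J_k ,
$$
which adds only $o(1)$ in Step 3. ∎

### C.3 Proof of Theorem 3

The set $S_{\max}$ is weakly compact and convex, so $\rho^\dagger$ exists and is unique. Take small disjoint tubular neighborhoods $N_j$ of $M_j$, with union $N$ and nearest-point projection $\Pi:N\to M$. Then $V\ge C^{-1}|\theta-\Pi\theta|^2$ on $N$, and $V\ge C^{-1}$ off $N$.

Let $\lambda=(d-d_j)/2$ on $N_j$ and $\lambda=0$ elsewhere. Then $S_{\max}$ is the set where $\rho(\lambda)$ attains its minimum $\lambda_*$ over $S$. With $\nu_T=T^\lambda e^{-TV}\rho_0$, we have
$$
Q_T(\rho)=\mathrm{KL}(\rho\|\nu_T)+\rho(\lambda)\log T+\frac{cT}2|\rho(\psi)|^2 .
$$

**Upper bound.** In $N$, write $\theta=x+y/\sqrt T$, with $x\in M$ and $y$ normal at $x$. Then $TV\to\frac12\langle y,\nabla_\perp^2V(x)y\rangle$, uniformly in $x$ and locally uniformly in $y$. Also $TV\ge|y|^2/C$. Dominated convergence gives three facts:

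* $\nu_T\Rightarrow\nu$.
* The density of $\Pi_\#(\nu_T|_N)$ with respect to $\nu$ tends to 1 uniformly.
* Given $x$, the variable $y$ has mean $o(1)$ and second moment $O(1)$ under $\nu_T$, uniformly in $x$.

Define $\gamma_T$ by drawing $x\sim\rho^\dagger$ and then drawing from $\nu_T$ conditioned on the fiber over $x$. The second fact gives $\mathrm{KL}(\gamma_T\|\nu_T)\to\mathrm{KL}(\rho^\dagger\|\nu)$. The third fact and $\rho^\dagger(\psi)=0$ give $\gamma_T(\psi)=o(T^{-1/2})$. Since $\gamma_T(\lambda)=\lambda_*$, the inequality $Q_T(\pi_T)\le Q_T(\gamma_T)$ reads
$$
\mathrm{KL}(\pi_T\|\nu_T)+(\pi_T(\lambda)-\lambda_*)\log T+\frac{cT}2|\pi_T(\psi)|^2\le\mathrm{KL}(\rho^\dagger\|\nu)+o(1). \tag{C.7}
$$

**Lower bound.** The set
$$
\Gamma=\operatorname{conv}\{(\psi(\theta),\lambda(\theta)):\theta\in M\}
$$
is compact and subanalytic, by Carathéodory's theorem. Every point $(0,\ell)\in\Gamma$ has $\ell\ge\lambda_*$. By (T2), $(\lambda_*-\ell)_+\le C|v|^\kappa$ for all $(v,\ell)\in\Gamma$.

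Extend $\Pi$ off $N$ by a fixed point of $M$, and put $\pi_T'=\Pi_\#\pi_T$. By (C.1) and the growth of $V$, both $|\pi_T'(\psi)|$ and $|\pi_T'(\lambda)-\pi_T(\lambda)|$ are $O(\sqrt{\log T/T})$. Since $(\pi_T'(\psi),\pi_T'(\lambda))\in\Gamma$, the middle term of (C.7) is at least $-o(1)$.

The first term of (C.7) is at least $-\log\nu_T(\Theta)$, which is bounded. Hence $\pi_T(\lambda)\to\lambda_*$, and so $\rho^{[c]}\in S_{\max}$. Joint lower semicontinuity of KL now gives
$$
\mathrm{KL}(\rho^{[c]}\|\nu)+\lim_{T\to\infty}\frac{cT}2|\pi_T(\psi)|^2\le\mathrm{KL}(\rho^\dagger\|\nu).
$$
Thus $\rho^{[c]}=\rho^\dagger$ and $\sqrt T\,\pi_T(\psi)\to0$. Part 2 of Theorem 2 completes the proof. ∎

### C.4 Proof of Theorem 4

Here $\psi=\phi=\big(\theta^2(1-\theta)^3,\ \theta^2(1-\theta)\big)$ and $V=\phi_1$. Let $w$ be the stated root. Put $\xi=\sqrt{cw}$ and $b=(0,-\xi\sqrt T)$, so that
$$
\mu_{T,b}\propto e^{-T\phi_1-\xi\sqrt T\phi_2}.
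$$
On $[0,\frac12]$, substitute $\theta=y/\sqrt T$. The integrand tends to $e^{-y^2}$ and is at most $e^{-y^2/8}$. On $[\frac12,1]$, substitute $\theta=1-y/\sqrt T$. The integrand tends to $e^{-\xi y}$ and is at most $e^{-\xi y/4}$.

The ratio of the masses of the two halves therefore tends to $\sqrt\pi\,\xi/2=(1-w)/w$. Dominated convergence gives
$$
\mu_{T,b}\Rightarrow(1-w)\delta_0+w\delta_1,\qquad\sqrt T\,\mu_{T,b}(\psi)\to(0,w/\xi).
$$
Since $\xi=cw/\xi$, inequality (A.7) gives $\mathrm{KL}(\mu_{T,b}\|\pi_T^c)\to0$. This identifies $\rho^{[c]}$. The root $w$ is strictly decreasing in $c$.

Fix $\beta>1$ and put $c=1+\beta^{-1/2}$. After any finite sequence of steps, holding the step constant gives the limit $\rho^{[2]}$, by Theorem 2. Multiplying it by $\beta$ at every iteration instead gives $\rho^{[c]}\ne\rho^{[2]}$. Alternate the two rules, ending phase $j$ once the iterate is within $1/j$ of the corresponding limit in a metric for weak convergence. The resulting sequence has two distinct limit points. ∎

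### C.5 Proofs of Corollary 5 and Theorem 6

**The triangle.** Put $L_i(x)=e^{\langle Y_i,x\rangle-|x|^2/2}$ and $A=\frac13\sum_iL_i$. Then $L_i(x_0)=1$, $L_i(x_i)=2$, and $L_i(x_j)=\frac12$ for distinct $i,j\ge1$.

For completeness, we verify the fact from [20] that $A\le1$, with equality exactly at $x_0,\dots,x_3$. By the Gibbs variational formula, with $p$ ranging over the probability simplex,
$$
\log A(x)=\max_p\Big\{f(p)-\tfrac12\Big|x-\sum_ip_iY_i\Big|^2\Big\},
$$
where
$$
f(p)=2\log2\sum_i\big(p_i-\tfrac13\big)^2-\sum_ip_i\log(3p_i).
$$
A maximizer of $f$ is interior, and $\log p_i-(4\log2)p_i$ does not depend on $i$ there. So it has at most two distinct coordinates, and equals $(1-2t,t,t)$ up to permutation.

Along this line, $f''(t)=24\log2-2/(t(1-2t))$. By Rolle's theorem, $f$ has at most four zeros in $(0,\frac12)$, counted with multiplicity. It has double zeros at $\frac13$ and $\frac16$, and $f''(\frac13)<0$. Thus $f\le0$, with equality only at these two points. They correspond to $x_0$ and to $x_1,x_2,x_3$.

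The Hessian $H_j=-\nabla^2A(x_j)$ equals $I-\operatorname{Cov}_p(Y)$ for the corresponding $p$. For $j=0$, both eigenvalues equal $1-\frac43\log2>0$. For $j\ge1$, they are $1-\frac43\log2$ and $1-\frac23\log2$.

**Proof of Corollary 5.** The inequality $A\le1$ is the optimality condition for $\delta_0$. Hence $V=1-A$, the set $S$ is given by (5), and Assumption 3 holds. The masses of $\nu$ are $\nu_j\propto\rho_0(x_j)(\det H_j)^{-1/2}$. Minimizing $\mathrm{KL}(\cdot\|\nu)$ over (5) gives
$$
\frac{3\alpha}{1-\alpha}=\frac{\nu_0}{(\nu_1\nu_2\nu_3)^{1/3}}. \tag{C.8}
$$
Theorem 3 now gives the result. ∎

**Proof of Theorem 6.**

*Step 1: the minimizers.* Write $\theta=(x,s)$ and $\theta_j=(x_j,0)$. Let
$$
B_2(s)=e^{-s^2/2}\cosh s=1-\frac{s^4}{12}+O(s^6),\qquad B_1(s)=B_2(s/\sqrt2)^2=1-\frac{s^4}{24}+O(s^6).
$$
Both are less than 1 for $s\ne0$. The average likelihood ratio of $\theta$ against $0$ is
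$$
\tfrac13\big(L_1B_1+(L_2+L_3)B_2\big)\le1 .
$$
So $\delta_0$ is an NPMLE, and
$$
V=1-A+\tfrac13\big[L_1(1-B_1)+(L_2+L_3)(1-B_2)\big],\qquad\psi_{i,z}=\frac{L_i(x)e^{zs-s^2/2}-1}{\sqrt{12}} .
$$
Thus $M=\{\theta_0,\dots,\theta_3\}$. We have $\psi(\theta_0)=0$, while $\psi(\theta_1),\psi(\theta_2),\psi(\theta_3)$ span a plane and sum to zero. The minimizers therefore have the weights in (5).

*Step 2: a candidate limit.* Put $a_j=L_1(x_j)$, so that $(a_0,\dots,a_3)=(1,2,\frac12,\frac12)$. The coefficient of $s^4$ in $V$ at $\theta_j$ is $\kappa_j=(6-a_j)/72$. For $\xi\in\mathbb R$, define
$$
\nu_j(\xi)=\frac{\rho_0(\theta_j)}{\sqrt{\det H_j}}\int_{\mathbb R}e^{-\kappa_jy^4-\xi a_jy^2}dy .
$$
Let $\mathbb E_j$ denote expectation under the normalized integrand. Define $\alpha(\xi)$ by (C.8), and let $w_j(\xi)$ be the corresponding weights in (5). The function
$$
m(\xi)=\sum_{j=0}^3w_j(\xi)\,a_j\,\mathbb E_j[y^2]
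$$
is continuous, positive and bounded on $[0,\infty)$. For each $c\in[1,2]$, we can therefore choose $\xi=\xi_c>0$ with
$$
12\,\xi=c\,m(\xi). \tag{C.9}
$$

*Step 3: verification.* Let $e\in\mathbb R^{12}$ have coordinates $e_{i,z}=(z^2-1)/2$. These vanish for $i=2,3$, and
$$
\sqrt{12}\,\langle e,\psi\rangle=L_1(x)e^{-s^2/2}\big(\cosh(\sqrt2s)-1\big)\ge0 .
$$
By (C.8), the three numbers $\log\frac{w_j\nu_0}{w_0\nu_j}$, $j\ge1$, sum to zero. Hence there is a vector $b'$ with $w_j\propto\nu_je^{\langle b',\psi(\theta_j)\rangle}$ for $j=0,\dots,3$. Set
$$
b=b'-\xi\sqrt{12T}\,e,\qquad W_T=TV-\langle b,\psi\rangle .
$$
On a small fixed ball around $\theta_j$, write $\theta=\theta_j+(T^{-1/2}\eta,T^{-1/4}y)$. Then $W_T$ converges pointwise to
$$
W^{(j)}(\eta,y)=\tfrac12\langle\eta,H_j\eta\rangle+\kappa_jy^4+\xi a_jy^2-\langle b',\psi(\theta_j)\rangle,
$$
and
$$
C^{-1}(|\eta|^2+y^4)-C\le W_T\le C(1+|\eta|^2+y^4).
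$$
Outside the four balls, $W_T\ge T/C-C$. Dominated convergence gives
$$
T^{5/4}e^{\Lambda(T,b)}\to2\pi\sum_j\nu_je^{\langle b',\psi(\theta_j)\rangle}.
$$

Let $\gamma_T$ give mass exactly $w_j$ to the $j$-th ball, with density proportional to $e^{-W^{(j)}}$ there. In the rescaled variables, $\log(d\gamma_T/d\mu_{T,b})$ tends to zero pointwise. Its absolute value is at most $C(1+|\eta|^2+y^4)$. So $\mathrm{KL}(\gamma_T\|\mu_{T,b})\to0$.

On each ball, $\gamma_T$ is even in $\eta$ and in $y$ separately. Taylor expansion, together with $\sum_jw_jL_i(x_j)=1$, gives
$$
\sqrt{12T}\,\gamma_T(\psi_{i,z})\to\frac{z^2-1}2\sum_jw_jL_i(x_j)\,\mathbb E_j[y^2]=m(\xi)\,e_{i,z}.
$$
By (C.9), $b+cT\gamma_T(\psi)=o(\sqrt T)$. Inequality (A.7) now shows that
$$
\rho^{[c]}=\sum_jw_j(\xi_c)\,\delta_{\theta_j}.
$$

*Step 4: dependence on $c$.* The function $h(\xi)=\log\frac{3\alpha(\xi)}{1-\alpha(\xi)}$ is analytic on $\mathbb R$. At $\xi=0$, the moment $\mathbb E_j[y^2]$ is a fixed positive multiple of $\kappa_j^{-1/2}$. So $h'(0)$ is a positive multiple of
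$$
\frac13\sum_{j=1}^3\frac{a_j}{\sqrt{6-a_j}}-\frac{a_0}{\sqrt{6-a_0}}=\frac13\Big(1+\sqrt{\tfrac2{11}}\Big)-\frac1{\sqrt5}>0 .
$$
Thus $h$ is nonconstant, and hence finite-to-one on bounded intervals. By (C.9), the map $c\mapsto\xi_c$ is injective and bounded. Therefore $c\mapsto\rho^{[c]}$ is finite-to-one. The two consequences follow from Theorem 2 and the alternation argument of Appendix C.4. ∎

### C.6 Proofs of technical results

Primes denote derivatives in $y$, set to zero at the finitely many points of each fiber where they do not exist. Call a definable function $f(a,y)$ *slow* if, for every $\varepsilon>0$,
$$
\sup_a\ \operatorname{Leb}\{y:|f'(a,y)|>\varepsilon|f(a,y)|\}<\infty .
$$

**Lemma A2.** *Every constructible function on $\mathbb R^m\times\mathbb R$ is slow.*

*Proof.* We use the classical device of alternating division and differentiation. By (T1), it suffices to bound the length of each interval in the relevant definable sets. Products of slow functions are slow, and so are functions obtained by gluing finitely many slow functions along definable sets.

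(i) *Subanalytic functions are slow.* Take an interval of length $\ell$ in a fiber of one piece of (T3), on which $f$ is $C^1$ and nonzero and $|f'|>\varepsilon|f|$. On the half farther from $\zeta(a)$, the function $\log|f|$ changes by at least $\varepsilon\ell/2$. By (T3), it changes by at most $(|p|+2)\log2$. So $\ell$ is bounded.

(ii) *If $f$ is definable and $f'$ is slow, then $f$ is slow.* Outside a set of bounded length, $|f''|\le\frac\varepsilon2|f'|$. Consider an interval $[y_1-\ell,y_1]$ on which this holds, $f$ is $C^2$ and nonzero, and $|f'|>\varepsilon|f|$. After changing the signs of $f$ and $y$, we may assume $f,f'>0$. Then
$$
f(y_1)\ge\int_{y_1-\ell}^{y_1}f'\ge\frac2\varepsilon f'(y_1)\big(1-e^{-\varepsilon\ell/2}\big)>2f(y_1)\big(1-e^{-\varepsilon\ell/2}\big).
$$
Hence $\ell<(2\log2)/\varepsilon$.

(iii) *Induction.* Write
$$
f=\sum_\alpha g_\alpha\prod_{i=1}^p(\log h_i)^{\alpha_i},
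$$
with $g_\alpha$ and $h_i>0$ subanalytic. Order the multi-indices by total degree and then lexicographically, and induct on the largest one, $\alpha$. The case $\alpha=0$ is (i).

Where $g_\alpha=0$, the function $f$ agrees with an expression involving only smaller indices. Elsewhere $f=g_\alpha\tilde f$, where $\tilde f$ has the same form with leading coefficient 1. Off a set with finite fibers, $\tilde f'$ involves only smaller indices, so it is slow by induction. Then $\tilde f$ is slow by (ii), and hence so is $f$. ∎

*Proof of Lemma A1.* By uniform approximation, we may assume that $q$ is a polynomial that is positive on $K$. By (T4), the function
$$
N(a,y)=\int_Kq(\theta)\,\mathbf 1\{\langle a,\chi(\theta)\rangle\ge y\}\,d\theta
$$
is constructible. Put $h(a,y)=e^yN(a,y)$. In $y$, this function is upper semicontinuous and vanishes at $\pm\infty$, so it attains a maximum $H(a)>0$. Let
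$$
\ell(a,s)=\operatorname{Leb}\{y:h(a,y)\ge e^{-s}H(a)\},\qquad s\ge0 .
$$
Both $H$ and $\ell$ are definable. By Fubini's theorem,
$$
\int_Ke^{\langle a,\chi\rangle}q\,d\theta=\int_{\mathbb R}h(a,y)\,dy=H(a)\,I(a),\qquad I(a)=\int_0^\infty e^{-s}\ell(a,s)\,ds .
$$

Since $N$ is nonincreasing in $y$, the set defining $\ell(a,s)$ contains the interval of length $s$ to the left of a maximizer of $h$. Thus $\ell(a,s)\ge s$, and $I(a)\ge1$.

By Lemma A2, the set where $|N'|>N/2$ has uniformly bounded length. Up to finitely many points, the rest of $\{N>0\}$ consists of a bounded number of intervals on which $(\log h)'\ge\frac12$. Each contributes at most $2s$ to $\ell(a,s)$. Hence $\ell(a,s)\le C(1+s)$, uniformly in $a$.

Since $\ell$ is nondecreasing in $s$, the definable function
$$
I_J(a)=\sum_{j=0}^{J-1}\ell(a,j\delta)\big(e^{-j\delta}-e^{-(j+1)\delta}\big),\qquad\delta=J^{-2/3},
$$
satisfies
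$$
0\le I(a)-I_J(a)\le C\delta(1+J\delta)+C(2+J\delta)e^{-J\delta}.
$$
The right side tends to zero as $J\to\infty$. Because $I\ge1$, it follows that $\log(HI_J)\to\log(HI)$ uniformly on $\mathbb R^m$. ∎
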